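\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\De}{\boldsymbol{\Delta}}

\begin{document}

\title{Limits of Scheduling and Reweighting for Digital and Analog Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far wireless federated learning (FL) with smooth and strongly convex losses can be improved by redesigning the device schedule, the aggregation weights and the learning rates. An existing comparison of digital and analog uplinks treats packet loss and imperfect channel state information (CSI) as the same kind of distortion. For both, it guarantees a mean-square model error of order $1/T$ at best after $T$ rounds. We show that the optimal orders differ under partial participation with no dominant device. For digital transmission of exact gradients, with model dimension above the number of devices, we construct one task on which every schedule and all nonnegative weights in the stable step-size range leave an error of order $1/T^2$. For large $T$, weighting each packet by its age attains this bound up to an absolute constant, including its dependence on the condition number and on unequal loss probabilities. This lower bound does not cover servers that reuse old gradients. For uncoded analog transmission with CSI correlation $\rho$ and unobserved CSI errors, no server processing beats the order $(1-\rho^2)/T$. Age weighting attains that order in the noise-free limit when $1/3\le\rho^2<1$.
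\end{abstract}

\section{Introduction}
Federated learning (FL) lets the devices of a wireless network train a common model without sharing their data. In every round a parameter server (PS) collects local gradients over an uplink that serves only some of the devices and distorts what they send. When the local datasets differ, these imperfections keep pushing the model away from the optimum.

Two uplink designs are in common use. In digital transmission, the devices send packets on orthogonal resources, and the PS discards those that fail a parity check \cite{chen}. In analog transmission, the devices invert their channels and the gradients add over the air \cite{zhu}. Imperfect channel state information (CSI) then leaves an aggregation error at any transmit power \cite{csi}. Yao \emph{et al.} \cite{yao} compared the two designs within one convergence analysis, and later optimized the sampling probabilities \cite{yao2}. They sample devices independently across rounds and use fixed weights that make each round unbiased. Both of their error floors are proportional to the learning rate, so both guarantees are of order $1/T$ at best after $T$ rounds.

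Faster rates are known for reliable links. Random reshuffling attains the order $1/T^2$ up to logarithms \cite{mkr}, and so do regularized and cyclic device participation \cite{malinovsky,cho}. For unreliable devices, Xiang \emph{et al.} \cite{xiang} multiply an update by the time since the device last took part, in order to remove bias in nonconvex FL. The lower bounds that we know for such methods assume one reliable gradient per step, equal weights and a constant learning rate. With $K$ devices and a fixed condition number, they are of order $K/T^2$ for random reshuffling \cite{rajput,cha}, but only of order $1/T^2$ or less for arbitrary orderings \cite{rajput2,cha}. They do not tell how much of either floor in \cite{yao} a better policy can remove.

We answer this question with matching bounds. For digital transmission of exact gradients, we prove a lower bound for all adaptive schedules and all time-varying nonnegative weights in the stable range, even if the PS knows the loss functions. It allows parallel uploads and unequal loss probabilities. It needs partial participation with no dominant device, and a model dimension above $K$. In that dimension it improves the bounds for arbitrary orderings by a factor of $K$, even without packet loss. We then show that age weighting matches it for large $T$ with no logarithmic loss. For uncoded analog transmission with unobserved CSI errors, the order $1/T$ cannot be improved, and we determine its noise-free coefficient up to an absolute constant when the CSI is moderately accurate.

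\section{Federated Learning Model}
A PS and $K$ devices seek
\begin{align}
\w^*=\arg\min_{\w\in\mathbb{R}^d}F(\w),\qquad F=\sum_{k=1}^K\alpha_kF_k,
\end{align}
where $\alpha_k>0$ and $\sum_k\alpha_k=1$. The local loss $F_k$ has minimizer $\w_k^*$. A \emph{task} consists of the local losses and the initial model $\w_0$.

In round $m=0,\dots,T-1$, the PS broadcasts $\w_m$ and schedules a set $\mathcal{S}_m$ of at most $N$ devices. This set may depend on the past in any way. As in \cite{yao}, it is chosen before the channels of round $m$ or their estimates are revealed. Each scheduled device uploads $\mathbf{g}_m^k=\nabla F_k(\w_m)$. Channels are independent across devices and rounds.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $(x)_+=\max\{x,0\}$, applied entrywise to vectors.

\section{Uplink Transmission and Comparison Method}

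\subsection{Digital Transmission Method}
The packet of a scheduled device $k$ is decoded with probability $p_k\in(0,1]$. The values $p_k$ are arbitrary, so they may be the fixed-rate Rayleigh success probabilities of \cite{yao}. Let $\mathcal{R}_m\subseteq\mathcal{S}_m$ be the set of delivered packets. The PS updates
\begin{align}\label{dig}
\w_{m+1}=\w_m-\sum_{k\in\mathcal{R}_m}a_{k,m}\mathcal{Q}(\mathbf{g}_m^k).
\end{align}
The quantizer $\mathcal{Q}$ is unbiased, uses fresh randomness for each packet, and has mean-square error at most $\phi$. We refer to $\phi=0$ as \emph{exact gradients}.

The weights $a_{k,m}$ include the learning rate. We set $a_{k,m}=0$ for $k\notin\mathcal{R}_m$ and write $\mathbf{a}_m=(a_{k,m})_k$. A \emph{digital policy} is any causal choice of schedules and weights with
\begin{align}\label{stable}
a_{k,m}\ge0,\qquad s_m\triangleq\sum_ka_{k,m}\le 2/L,
\end{align}
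where $L$ is the smoothness constant. The value $2/L$ is the stability limit of gradient descent with a constant step.

The scheme of \cite{yao} includes device $k$ with probability $r_k$ and uses $a_{k,m}=\eta\alpha_k/(r_kp_k)$. It satisfies (\ref{stable}) for every learning rate $\eta$ allowed in \cite[Theorem 1]{yao}.

\subsection{Analog Transmission Method}
The channel of device $k$ is $h_{k,m}=\rho\hat h_{k,m}+\sqrt{1-\rho^2}\,v_{k,m}$, where the estimate $\hat h_{k,m}$ and the error $v_{k,m}$ are independent $\mathcal{CN}(0,1)$ variables. The PS receives
\begin{align}\label{ana}
\mathbf{y}_m=\sum_{k\in\mathcal{S}_m}h_{k,m}\beta_{k,m}\mathbf{g}_m^k+\mathbf{z}_m,
\end{align}
where path losses are absorbed into the precoders $\beta_{k,m}\in\mathbb{C}$, and $\mathbf{z}_m$ is independent receiver noise. The \emph{noise-free limit} is $\mathbf{z}_m=\mathbf{0}$.

An \emph{analog policy} chooses the precoders from the past received signals and the past and current estimates. It may take $\w_{m+1}$ to be any function of these and of $\mathbf{y}_m$. No power, memory or step-size limit is imposed. The policy has no access to $v_{k,m}$ other than through (\ref{ana}).

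\subsection{A Unified Framework for the Comparison}
We measure performance by
\begin{align}
\mathcal{E}_T\triangleq\E\|\w_T-\w^*\|^2,
\end{align}
which is the quantity bounded in the proof of \cite[Theorem 1]{yao}. For $\mu$-strongly convex and $L$-smooth losses, the expected optimality gap lies between $\mu\mathcal{E}_T/2$ and $L\mathcal{E}_T/2$.

Let $\mathcal{E}_{\rm D}^\star(T)$ be the infimum over digital policies of the worst-case $\mathcal{E}_T$ with exact gradients. Define $\mathcal{E}_{\rm A}^\star(T)$ likewise for analog policies in the noise-free limit. The worst case is over the tasks satisfying Assumptions 1 and 2 below. Policies may be randomized, and know $T$ and all system constants.

For achievability we put both paradigms in one form. In the analog case, let $\mathcal{R}_m=\{k\in\mathcal{S}_m:|\hat h_{k,m}|^2\ge1\}$, so that $p_k=1/e$. Use $\beta_{k,m}=a_{k,m}/(\rho\hat h_{k,m})$ and $\w_{m+1}=\w_m-\Re\{\mathbf{y}_m\}$. In the noise-free limit, this update and (\ref{dig}) both read
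\begin{align}\label{uni}
\w_{m+1}=\w_m-\sum_ka_{k,m}\nabla F_k(\w_m)-\mathbf{n}_m .
\end{align}
Suppose that the weights depend only on the delivered sets. Given the past and $\mathcal{R}_m$, the error $\mathbf{n}_m$ then has mean zero and second moment at most
\begin{align}\label{noise}
\|\mathbf{a}_m\|^2\left(\phi_0+\phi_1\|\w_m-\w^*\|^2\right).
\end{align}
In the digital case, $(\phi_0,\phi_1)=(\phi,0)$. In the analog case, each weight has an independent relative error of variance $\nu/|\hat h_{k,m}|^2\le\nu$, where $\nu\triangleq(1-\rho^2)/(2\rho^2)$. The assumptions below give $\|\nabla F_k(\w)\|\le L(\delta+\|\w-\w^*\|)$, so we may take $(\phi_0,\phi_1)=(2\nu L^2\delta^2,\,2\nu L^2)$.

\section{Comparison of the Optimal Convergence Rates}

\subsection{Preliminaries}
Define
\begin{align}\label{Lam}
\Lambda\triangleq\sum_{k=1}^K\Big(\frac{\alpha_k}{p_k}\Big)^{2/3},\qquad
r_k^\star\triangleq\frac{N}{\Lambda}\Big(\frac{\alpha_k}{p_k}\Big)^{2/3},
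\end{align}
where $p_k$ are the digital success probabilities.

\emph{Assumption 1}: Every $F_k$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa\triangleq L/\mu\ge8$.

\emph{Assumption 2}: $\|\w_k^*-\w^*\|\le\delta$ for all $k$, and $\|\w_0-\w^*\|\le\delta$.

\emph{Assumption 3}: No device is dominant, in the sense that $N\alpha_k\le1/2$ and $r_k^\star\le1/2$ for all $k$.

The convexity, smoothness and heterogeneity conditions follow \cite{yao}. We omit the uniform gradient bound used there, which no strongly convex function satisfies on all of $\mathbb{R}^d$. For equal $\alpha_k$ and equal $p_k$, Assumption 3 says $N\le K/2$.

We next describe the \emph{age-weighted policy}. Its parameters are inclusion probabilities $r_k\in(0,1]$ with $\sum_kr_k=N$, and a cap $\bar s$. The sets $\mathcal{S}_m$ are drawn independently by pivotal sampling. This design selects exactly $N$ devices, has the prescribed inclusion probabilities, and has negatively associated (NA) indicators \cite{bj}. Put
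\begin{align}
q_k\triangleq r_kp_k,\quad g\triangleq\sum_k\frac{\alpha_k}{q_k},\quad V_j\triangleq\sum_k\frac{\alpha_k^2}{q_k^j}\quad(j=1,2).
\end{align}

The policy runs in stages. Number the rounds of a stage $0,\dots,\tau-1$, and set $\eta=20/(\mu\tau)$. Before each stage, the PS simulates fresh fictitious sets $\mathcal{R}_{-1},\mathcal{R}_{-2},\dots$ with the law of $\mathcal{R}_0$, until every device has appeared. The ages and weights are
\begin{align}\label{age}
A_{k,m}&=m-\max\{j<m:k\in\mathcal{R}_j\},\nonumber\\
a_{k,m}&=\eta\alpha_kA_{k,m}\mathbf{1}\{k\in\mathcal{R}_m\}.
\end{align}
Weighting by elapsed time is the idea of \cite{xiang}. If $s_m>\bar s$, the PS skips this update and the rest of the stage. The policy needs one counter per device and stores no gradients.

The following lemma concerns the weights (\ref{age}) without skipping. Let $U\triangleq\eta^2L^2\delta^2V_2$ and
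\begin{align}
\R_m\triangleq\eta\sum_k\alpha_k\Big(A_{k,m}-\frac1{q_k}\Big)\nabla F_k(\w^*).
\end{align}

\begin{lemma}\label{lem}
Under Assumptions 1 and 2, for every $m$,
\begin{gather}
\sum_ka_{k,m}\nabla F_k(\w^*)=\R_m-\R_{m+1},\label{tele}\\
\E\|\R_m\|^2\le6U,\qquad \E\big[s_m\|\R_m\|^2\big]\le9\eta U,\label{momR}\\
\E\|\mathbf{a}_m\|^2\le2\eta^2V_1,\qquad \E s_m^2\le\eta^2(1+2V_1).\label{moma}
\end{gather}
\end{lemma}

\begin{IEEEproof}
An age returns to one after a delivery and otherwise grows by one. Hence
\begin{align}\label{incr}
a_{k,m}=\eta\alpha_k(1+A_{k,m}-A_{k,m+1}),
\end{align}
and (\ref{tele}) follows from $\nabla F(\w^*)=\mathbf{0}$.

Each $A_{k,m}$ is geometric with mean $1/q_k$. Its second moment, variance and fourth central moment are at most $2/q_k^2$, $1/q_k^2$ and $9/q_k^4$. Unions of independent NA families are NA, and so are nonincreasing functions of disjoint subfamilies \cite{jp}. Applying this to truncated ages and passing to the limit shows that $(A_{k,m})_k$ is NA.

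By \cite[Theorem 1]{shao}, the mean of a convex function of a sum of NA variables is at most its value for independent variables with the same marginals. Thus, for any $u_k\ge0$,
\begin{align*}
\E\Big(\sum_ku_k(A_{k,m}-1/q_k)\Big)^4\le9\Big(\sum_ku_k^2/q_k^2\Big)^2.
\end{align*}
For $u_k$ of both signs, splitting the sum by sign bounds its squared $L^4$ norm by $6\sum_ku_k^2/q_k^2$. Apply this to each coordinate of $\R_m$. Minkowski's inequality and $\|\nabla F_k(\w^*)\|\le L\delta$ give $(\E\|\R_m\|^4)^{1/2}\le6U$.

The set $\mathcal{R}_m$ is independent of the ages at round $m$. The conditional mean of $s_m$ given these ages is therefore $\eta\sum_k\alpha_kq_kA_{k,m}$, whose $L^2$ norm is at most $\sqrt2\eta$. The Cauchy--Schwarz inequality gives (\ref{momR}).

Finally, $\E a_{k,m}^2\le2\eta^2\alpha_k^2/q_k$. For $k\ne l$, both the ages and the delivery indicators are negatively correlated, so $\E[a_{k,m}a_{l,m}]\le\eta^2\alpha_k\alpha_l$. This gives (\ref{moma}).
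\end{IEEEproof}

Given the past, an age-weighted round is biased. In exchange, the disturbances at $\w^*$ telescope by (\ref{tele}), whereas those of fixed weights accumulate like a random walk.

\subsection{Lower Bounds, Achievability and Detailed Comparison}

\begin{theorem}[Digital lower bound]\label{thD}
Let $\kappa\ge8$ and $d\ge K+1$, let Assumption 3 hold, and let the gradients be exact. There is a task satisfying Assumptions 1 and 2 with the following property. For every digital policy, even one that knows the task, and every $\hat\w$ in the convex hull of $\w_0,\dots,\w_T$,
\begin{align}\label{lbD}
\E\|\hat\w-\w^*\|^2\ge c\,\delta^2\min\bigg\{1,\frac{\kappa^3\Lambda^3}{\big(NT+\kappa\sum_kp_k^{-1}\big)^2}\bigg\}.
\end{align}
\end{theorem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{theorem}[Analog lower bound]\label{thA}
Let $\kappa\ge8$ and $\max_k\alpha_k\le1/2$. For every $d\ge1$, every noise level and every analog policy, some task satisfying Assumptions 1 and 2 has
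\begin{align}\label{lbA}
\mathcal{E}_T\ge c\,\delta^2\min\bigg\{1,\frac{\kappa^2(1-\rho^2)}{NT}\bigg\}.
\end{align}
\end{theorem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For achievability, let
\begin{align}\label{tau}
\tau_0\triangleq\Big\lceil200g+\frac{4\cdot10^4(1+2V_1)}{(\mu\bar s)^2}\Big\rceil.
\end{align}
The policy first runs $\lfloor T/(2\tau_0)\rfloor$ stages of length $\tau_0$. It then runs as many stages of lengths $2\tau_0,4\tau_0,\dots$ as fit in $T/2$ rounds, and leaves the model unchanged afterwards.

\begin{theorem}[Achievability]\label{thU}
Let Assumptions 1 and 2 hold. For digital transmission with $\bar s=1/L$, the age-weighted policy satisfies
\begin{align}\label{ubD}
\mathcal{E}_T\le C\Big(\delta^2e^{-T/\tau_0}+\frac{\kappa^3\delta^2V_2}{T^2}+\frac{\phi V_1}{\mu^2T}\Big).
\end{align}
For noise-free analog transmission with $\rho^2\ge1/3$, $r_k=N\alpha_k\le1$ and $\bar s=\mu/(8L^2)$, it satisfies
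\begin{align}\label{ubA}
\mathcal{E}_T\le C\delta^2\Big(e^{-T/\tau_0}+\frac{\kappa^4K}{(NT)^2}+\frac{\kappa^2(1-\rho^2)}{NT}\Big).
\end{align}
\end{theorem}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The choice $r_k=r_k^\star$ gives $V_2=\Lambda^3/N^2$. The three theorems therefore yield the following.

\begin{corollary}\label{cor}
Let Assumptions 1--3 hold, with $d\ge K+1$ and $1/3\le\rho^2<1$. For all sufficiently large $T$,
\begin{align}
\mathcal{E}_{\rm D}^\star(T)\asymp\frac{\kappa^3\delta^2\Lambda^3}{(NT)^2},\qquad
\mathcal{E}_{\rm A}^\star(T)\asymp\frac{\kappa^2\delta^2(1-\rho^2)}{NT},
\end{align}
where $\asymp$ hides only absolute constants.
\end{corollary}

Table~\ref{tab} summarizes the comparison, which we now discuss.

\begin{table}[t]
\renewcommand\arraystretch{1.5}
\centering
\caption{Comparison Under the Conditions of Corollary 1}
\label{tab}
\begin{tabular}{|c|c|c|}
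\hline
 & Digital & Analog\\
\hline
Guarantee of \cite{yao} & $1/T$ at best & $1/T$ at best\\
\hline
Optimal $\mathcal{E}_T/\delta^2$ & $\kappa^3\Lambda^3/(NT)^2$ & $\kappa^2(1-\rho^2)/(NT)$\\
\hline
Order-optimal $r_k$ & $\propto(\alpha_k/p_k)^{2/3}$ & $\propto\alpha_k$\\
\hline
\end{tabular}
\end{table}

\subsubsection{Impact of Packet Loss}
The digital bound of \cite{yao} depends on the links through $g$. When no $r_k$ reaches one, $g$ is minimized by $r_k\propto(\alpha_k/p_k)^{1/2}$. The optimal rate depends instead on $V_2$, which is minimized by the two-thirds power law (\ref{Lam}). With finitely many bits, the last term of (\ref{ubD}) remains, and we do not claim that it is optimal.

\begin{remark}
Theorem \ref{thD} covers averaging of the iterates and selection of the best iterate. It does not cover momentum, local training steps, or weights outside (\ref{stable}). Methods that reuse old gradients are also outside (\ref{dig}), and can converge geometrically \cite{saga}.
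\end{remark}

\subsubsection{Impact of Device Number}
For $\alpha_k=1/K$ and $p_k=p$, we have $\Lambda^3=K/p^2$. The optimal digital error is then of order $\kappa^3\delta^2K/(NpT)^2$. It falls quadratically in the number $Np$ of packets delivered per round and grows linearly in the population $K$. The leading analog term falls linearly in $N$ and does not depend on $K$.

\begin{remark}
Take also $N=p=1$, fixed $\kappa\ge8$, and $T\ge\kappa K$. Then (\ref{lbD}) is of order $K/T^2$ for incremental gradient descent with any ordering and any step sizes in $[0,2/L]$. Random reshuffling attains this order up to logarithms \cite{mkr}. Hence, under Euclidean smoothness, the gain of data-dependent orderings \cite{grab,cha} cannot be independent of the dimension.
\end{remark}

\subsubsection{Impact of Imperfect CSI}
The noise-free analog floor of \cite{yao} stays positive at $\rho=1$, because sampling and truncation also contribute to it. In (\ref{ubA}) these two effects cause only an error of order $1/T^2$. The remaining term is proportional to $1-\rho^2$, and Theorem \ref{thA} shows that it is unavoidable.

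\begin{remark}
The PS sees a lost packet and can make up its weight later. An unobserved CSI error is confounded with the scale of the local loss. Theorem \ref{thA} relies on this, and does not apply if extra pilots reveal the realized channels.
\end{remark}

\section{A Closed-Form Example}
We check that the improvement comes from the policy, since no sharper analysis of fixed weights could give it. Let $F_k(\w)=\frac\mu2\|\w-\w_k^*\|^2$ with $\|\w_k^*-\w^*\|=\delta$, and let $\alpha_k=1/K$, $r_k=N/K$ and $p_k=p<1$. With exact gradients, the digital scheme of \cite{yao} gives
\begin{align*}
\w_{m+1}-\w^*=(1-\eta\mu\Xi_m)(\w_m-\w^*)+\eta\mu\boldsymbol\zeta_m,
\end{align*}
where $\Xi_m=|\mathcal{R}_m|/(Np)$ and $\boldsymbol\zeta_m=\sum_{k\in\mathcal{R}_m}(\w_k^*-\w^*)/(Np)$. These pairs are independent and identically distributed, with $\E\Xi_m=1$ and $\E\boldsymbol\zeta_m=\mathbf{0}$. If $\eta\mu\E\Xi_0^2<2$, the mean error vanishes and
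\begin{align*}
\lim_{T\to\infty}\mathcal{E}_T=\frac{\eta\mu\E\|\boldsymbol\zeta_0\|^2}{2-\eta\mu\E\Xi_0^2}\ge\frac{\eta\mu\delta^2(1-p)}{2Np}.
\end{align*}
The inequality keeps only the variance of $\boldsymbol\zeta_0$ given $\mathcal{S}_0$. Thus this floor is linear in $\eta$.

Now repeat age-weighted stages of one length $\tau=20/(\mu\eta)\ge\tau_0$. By (\ref{stage}) below, the limiting error at the ends of the stages is at most $C(\eta\mu)^2\kappa^3\delta^2K/(Np)^2$, which is quadratic in $\eta$.

\section{Conclusion}
We determined, up to absolute constants and under the conditions of Corollary \ref{cor}, the best mean-square convergence that scheduling and reweighting can give to wireless FL. Digital transmission of exact gradients improves from order $1/T$ to order $1/T^2$, and no further within (\ref{dig}) and (\ref{stable}). Uncoded analog transmission with unobserved CSI errors stays at order $(1-\rho^2)/T$. Whether negative or long steps can beat the digital bound, when the policy does not know the task, remains open.

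\appendices

\section{Proof of Theorem \ref{thD}}
Each device gets a coordinate that drifts while the device is absent. A cone penalty turns the size of these drifts into a one-sided push on an extra coordinate of low curvature. The use of a jump in curvature to turn fluctuations into bias is due to \cite{rajput}. Steps 2--4 hold for every realization of the sets and weights.

\emph{Step 1: The task.} Put $\lambda=L/4$ and $\omega=\lambda/\mu=\kappa/4\ge2$. Write $\w=(\mathbf{x},y)\in\mathbb{R}^K\times\mathbb{R}$. Any further coordinates start at zero and carry the loss $\frac\mu2\|\cdot\|^2$.

Let $G(\mathbf{u},z)$ be half the squared distance from $(\mathbf{u},z)$ to the cone $\{\|\mathbf{u}\|\le z\}$. It is convex and has a $1$-Lipschitz gradient. This gradient is $\mathbf{0}$ if $z\ge\|\mathbf{u}\|$, is $(\mathbf{u},z)$ if $z\le-\|\mathbf{u}\|$, and is $\frac{\|\mathbf{u}\|-z}{2}(\mathbf{u}/\|\mathbf{u}\|,-1)$ otherwise. Hence $\nabla_{\mathbf{u}}G$ is $\mathbf{u}$ times a number in $[0,1]$, and
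\begin{align}\label{Gz}
\partial_zG\le\min\{0,(z-\|\mathbf{u}\|)/2\},
\end{align}
with equality if $z\ge0$. With $\mathbf{e}_k$ the standard basis and $\al=(\alpha_k)_k$, define
\begin{align*}
F_k(\mathbf{x},y)={}&\frac\lambda2\Big\|\mathbf{x}-\frac\delta4(\mathbf{e}_k-\al)\Big\|^2+\frac\mu2y^2\\
&+\frac\lambda2\Big(y-\frac\delta4\Big)_+^2+G(\sqrt\lambda\,\mathbf{x},\sqrt\mu\,y),
\end{align*}
and let $\w_0=(\mathbf{0},\delta/4)$.

Each $F_k$ is $\mu$-strongly convex, and its gradient has Lipschitz constant at most $2\lambda+\mu\le L$. Since $\sum_k\alpha_k(\mathbf{e}_k-\al)=\mathbf{0}$, we have $\w^*=\mathbf{0}$. At the minimizer of $F_k$, stationarity in $\mathbf{x}$ gives $\|\mathbf{x}\|\le\sqrt2\delta/4$. Stationarity in $y$ and (\ref{Gz}) give first $y\ge0$, and then $\lambda(y-\delta/4)_+\le\sqrt{\lambda\mu}\|\mathbf{x}\|/2$. Thus $y\le\delta/4+\|\mathbf{x}\|/2$, and Assumption 2 holds.

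Put $\X_m=4\mathbf{x}_m/\delta$, $Y_m=4y_m/\delta$ and $\sigma_m=\lambda s_m\le1/2$. We call $\sigma_m$ the \emph{mass} of round $m$. For some $\theta_m\in[1,2]$, the update (\ref{dig}) gives
\begin{align}
\X_{m+1}&=(1-\theta_m\sigma_m)\X_m+\lambda\mathbf{a}_m-\sigma_m\al,\label{Xdyn}\\
Y_{m+1}&\ge\Big(1-\frac{3\sigma_m}{2\omega}\Big)Y_m-\sigma_m(Y_m-1)_++\frac{\sigma_m\|\X_m\|}{2\sqrt\omega}.\nonumber
\end{align}
The last right side is nondecreasing in $Y_m$, because $3\sigma_m/(2\omega)+\sigma_m\le7/8$. Therefore
\begin{align}\label{Ydyn}
Y_{m+1}\ge\Big(1-\frac{3\sigma_m}{2\omega}\Big)\min\{Y_m,1\}+\frac{\sigma_m\|\X_m\|}{2\sqrt\omega}.
\end{align}
Since $Y_0=1$, every $Y_m$ is positive.

\emph{Step 2: Fluctuations force a bias.} Fix $t\le T$. Over rounds of total mass at most $5\omega/4$, the factors $1-3\sigma_m/(2\omega)$ have product at least $e^{-4}$, since $1-x\ge e^{-2x}$ on $[0,1/2]$. If $\sum_{m<t}\sigma_m<\omega$, then (\ref{Ydyn}) gives $Y_t\ge e^{-4}$, which suffices for (\ref{path}) below.

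Otherwise, let $m_0$ be the largest index such that $[m_0,t)$ has mass at least $\omega$. This mass is at most $\omega+1/2\le5\omega/4$. Define
\begin{align*}
M\triangleq\sum_{m_0\le m<t}\sigma_m\|\X_m\|.
\end{align*}
If $Y_m\ge1$ for some $m\in[m_0,t)$, then $Y_t\ge e^{-4}$. If not, we unroll (\ref{Ydyn}) from $m_0$. In both cases,
\begin{align}\label{YM}
Y_t\ge e^{-4}\min\{1,M/(2\sqrt\omega)\}.
\end{align}

Consider the rounds $m\in[m_0,t)$ for which $[m_0,m)$ has mass at least $\omega/4$. Their total mass is at least $3\omega/4-1/2\ge1$. Hence one of them, say $m_1$, has $\|\X_{m_1}\|\le M$. Put
\begin{align*}
I=[m_0,m_1),\quad W=\sum_{m\in I}\sigma_m\ge\frac\omega4,\quad Q=\sum_{m\in I}\sigma_m^2.
\end{align*}

\emph{Step 3: Long steps force fluctuations.} Let $\vartheta=1/(2\sqrt N)$. Assumption 3 gives $\|\al\|^2\le\max_k\alpha_k\le2\vartheta^2$. It also shows that the entries of $\lambda\mathbf{a}_m-\sigma_m\al$ indexed by $\mathcal{R}_m$ sum to at least $\sigma_m/2$. As $|\mathcal{R}_m|\le N$,
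\begin{align}\label{jump}
\|(\lambda\mathbf{a}_m-\sigma_m\al)_+\|\ge\vartheta\sigma_m.
\end{align}
Let $\Phi(\X)=H(\|(\X)_+\|)$, where $H(x)=\int_0^x\min\{u,\vartheta\}\,du$. This function is convex and nondecreasing in each entry, and $\|\nabla\Phi(\X)\|\le\min\{\vartheta,\|\X\|\}$. We claim that
\begin{align}\label{pot}
\Phi(\X_{m+1})-\Phi(\X_m)\ge\tfrac14\vartheta^2\sigma_m^2-5\vartheta\sigma_m\|\X_m\|.
\end{align}

Suppose first that $\|\X_m\|<\vartheta\sigma_m/4$. Then (\ref{Xdyn}) and (\ref{jump}) give $\|(\X_{m+1})_+\|\ge3\vartheta\sigma_m/4$. The left side of (\ref{pot}) is therefore at least $(\frac9{32}-\frac1{32})\vartheta^2\sigma_m^2$.

Suppose next that $\|\X_m\|\ge\vartheta\sigma_m/4$. Drop the nonnegative vector $\lambda\mathbf{a}_m$ from (\ref{Xdyn}) and use convexity. The left side of (\ref{pot}) is at least
\begin{align*}
-\|\nabla\Phi(\X_m)\|\,\sigma_m(2\|\X_m\|+\|\al\|)\ge-4\vartheta\sigma_m\|\X_m\|.
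\end{align*}
Here $\frac14\vartheta^2\sigma_m^2\le\vartheta\sigma_m\|\X_m\|$, so (\ref{pot}) holds again.

Sum (\ref{pot}) over $I$. Since $\Phi\ge0$ and $\Phi(\X_{m_1})\le\vartheta M$, we obtain $\vartheta Q\le24M$. Hence
\begin{align}\label{QM}
\|\al\|Q\le34M.
\end{align}

\emph{Step 4: Absences force fluctuations.} Let $n_k$ be the number of packets delivered by device $k$ in all $T$ rounds. Let $\mathcal{G}$ be the set of devices $k$ for which the rounds $m\in I$ with $k\notin\mathcal{R}_m$ have mass at least $W/4$. Since $\sum_{m\in I}\sigma_m|\mathcal{R}_m|\le NW$, at most $4N/3$ devices lie outside $\mathcal{G}$.

Fix $k\in\mathcal{G}$ and put $\ell_k=\omega/(64(n_k+\omega))$. Let $\psi$ clip a number to $[-\alpha_k\ell_k,\alpha_k\ell_k]$. For all $x$ and $\sigma\ge0$,
\begin{align*}
\psi(x)-\psi(x-\sigma\alpha_k)\ge\sigma\alpha_k\Big(1-\frac{|x|+\sigma\alpha_k}{\alpha_k\ell_k}\Big).
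\end{align*}
Indeed, the left side is nonnegative, and it equals $\sigma\alpha_k$ whenever the bracket is positive. As $\psi$ is $1$-Lipschitz, (\ref{Xdyn}) gives, for $k\notin\mathcal{R}_m$,
\begin{align*}
&\psi(X_{k,m})-\psi(X_{k,m+1})\\
&\qquad\ge\sigma_m\alpha_k-\frac{\sigma_m|X_{k,m}|+\alpha_k\sigma_m^2}{\ell_k}-2\sigma_m|X_{k,m}|.
\end{align*}
Sum this over the rounds of $I$ with $k\notin\mathcal{R}_m$. They form at most $n_k+1$ runs, and the left side telescopes on each run. Its total is thus at most
\begin{align*}
2\alpha_k\ell_k(n_k+1)\le\alpha_k\omega/32\le\alpha_kW/8.
\end{align*}
The terms $\sigma_m\alpha_k$ total at least $\alpha_kW/4$. Multiplying by $\ell_k$ and using $2\ell_k\le1$, we get
\begin{align*}
\frac W8\alpha_k\ell_k\le2\sum_{m\in I}\sigma_m|X_{k,m}|+\alpha_kQ.
\end{align*}
Take the Euclidean norm over $k\in\mathcal{G}$. The triangle inequality and (\ref{QM}) give
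\begin{align}\label{MD}
\frac\omega{32}\Big(\sum_{k\in\mathcal{G}}\alpha_k^2\ell_k^2\Big)^{1/2}\le2M+\|\al\|Q\le36M.
\end{align}

\emph{Step 5: The packet budget.} Let $Z=\sum_k(n_k+\omega)/p_k$. By Assumption 3, each term of $\Lambda$ is at most $\Lambda/(2N)$. The devices outside $\mathcal{G}$ therefore contribute at most $2\Lambda/3$. By H\"older's inequality,
\begin{align*}
\frac\Lambda3\le\sum_{k\in\mathcal{G}}\Big(\frac{\alpha_k}{p_k}\Big)^{2/3}
\le\Big(\sum_{k\in\mathcal{G}}\frac{\alpha_k^2}{(n_k+\omega)^2}\Big)^{1/3}Z^{2/3}.
\end{align*}
Together with (\ref{YM}) and (\ref{MD}), this yields
\begin{align}\label{path}
Y_t\ge c\min\{1,(\kappa\Lambda)^{3/2}/Z\}\qquad\text{for all }t\le T.
\end{align}
The right side does not depend on $t$, so it also bounds every convex combination of the $Y_t$.

Each $\mathcal{S}_m$ is chosen before the outcomes of round $m$. Hence $\E n_k=p_k\sum_m\Pr\{k\in\mathcal{S}_m\}$ and $\E Z\le NT+\kappa\sum_kp_k^{-1}$. With probability at least $1/2$ we have $Z\le2\E Z$, and (\ref{lbD}) follows. \hfill$\square$

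\section{Proof of Theorem \ref{thA}}
We use Le Cam's two-point method \cite{tsy}. Since $\alpha_k\le1/2$, some set $\mathcal{A}$ of devices has total weight $\bar\alpha\in[1/4,3/4]$. Put $u_k=1-\bar\alpha$ on $\mathcal{A}$ and $u_k=-\bar\alpha$ elsewhere, so that $\sum_k\alpha_ku_k=0$. With $\lambda=L/4$, let Task 0 have the losses
\begin{align*}
F_k(w)=\frac\mu2w^2+\frac\lambda2\Big(|w|-\frac\delta4\Big)_+^2-\frac{\lambda\delta}4u_kw.
\end{align*}
Any further coordinates carry the loss $\frac\mu2\|\cdot\|^2$. Task 1 multiplies the losses of the devices in $\mathcal{A}$ by $1+\epsilon$, where $\epsilon=\sqrt{(1-\rho^2)/(4NT)}\le1/2$. Both tasks start at zero. We may assume $\rho<1$.

All curvatures lie in $[\mu,\frac32(\mu+\lambda)]\subseteq[\mu,L]$. All local minimizers lie in $[-\delta/2,\delta/2]$, and hence so do the global ones. Thus Assumptions 1 and 2 hold. The minimizer of Task 0 is zero. The minimizer $w^{(1)}>0$ of Task 1 solves
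\begin{align*}
(1+\epsilon\bar\alpha)\big(\mu w+\lambda(w-\delta/4)_+\big)=\frac{\lambda\delta}4\,\epsilon\bar\alpha(1-\bar\alpha),
\end{align*}
so $w^{(1)}\ge\frac\delta4\min\{1,3\kappa\epsilon/128\}$.

By (\ref{ana}), running a policy on Task 1 is the same as running it on Task 0 with $h_{k,m}$ replaced by $(1+\epsilon)h_{k,m}$ for $k\in\mathcal{A}$. In both tasks, $\w_T$ is thus the same function of the policy's randomness, the noise, and the estimates and effective channels of the scheduled devices.

Given $\hat h_{k,m}$, the channel is $\mathcal{CN}(\rho\hat h_{k,m},1-\rho^2)$. The Kullback--Leibler divergence of the scaled law from this law is
\begin{align*}
\frac{\epsilon^2\rho^2|\hat h_{k,m}|^2}{1-\rho^2}+(1+\epsilon)^2-1-2\ln(1+\epsilon).
\end{align*}
The last three terms sum to at most $2\epsilon^2$. The schedule of a round is independent of its estimates. By the chain rule, the total divergence is at most
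\begin{align*}
NT\epsilon^2\Big(\frac{\rho^2}{1-\rho^2}+2\Big)\le\frac12 .
\end{align*}
By Pinsker's inequality, the two laws of $\w_T$ are within $1/2$ in total variation. On one of the tasks, the error is therefore at least $w^{(1)}/2$ with probability at least $1/4$. This gives (\ref{lbA}). \hfill$\square$

\section{Proof of Theorem \ref{thU}}
In both cases of the theorem, $\bar s\le1/L$ and $4\phi_1\bar s\le\mu$. In the analog case this uses $\nu\le1$. We first analyze one stage of length $\tau\ge\tau_0$, which starts at $\w_{\rm in}$ and ends at $\w_{\rm out}$.

\emph{Step 1: One round.} Following the reshuffling analysis of \cite{mkr}, we compare the model with a moving reference point. Put $\De_m=\w_m-\w^*-\R_m$ and $f=\sum_ka_{k,m}F_k$. Let $\iota$ be the first $m<\tau$ with $s_m>\bar s$, or $\iota=\tau$ if there is none. For $m<\iota$, (\ref{uni}) and (\ref{tele}) give
\begin{align*}
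\De_{m+1}=\De_m-\mathbf{b}-\mathbf{n}_m,\qquad\mathbf{b}\triangleq\nabla f(\w_m)-\nabla f(\w^*).
\end{align*}
Let $D(\mathbf{u},\mathbf{u}')=f(\mathbf{u})-f(\mathbf{u}')-\langle\nabla f(\mathbf{u}'),\mathbf{u}-\mathbf{u}'\rangle$. Expanding the definitions gives
\begin{align*}
\langle\mathbf{b},\De_m\rangle={}&D(\w^*+\R_m,\w_m)+D(\w_m,\w^*)\\
&-D(\w^*+\R_m,\w^*).
\end{align*}
The function $f$ is $\mu s_m$-strongly convex and $Ls_m$-smooth, with $Ls_m\le1$. Hence the first divergence is at least $\mu s_m\|\De_m\|^2/2$, the second is at least $\|\mathbf{b}\|^2/2$, and the third is at most $Ls_m\|\R_m\|^2/2$. It follows that
\begin{align*}
\|\De_m-\mathbf{b}\|^2\le(1-\mu s_m)\|\De_m\|^2+Ls_m\|\R_m\|^2.
\end{align*}

Let $\E'$ denote expectation given $\w_{\rm in}$ and all the sets $\mathcal{R}_j$ of the stage, real and fictitious. Later sets are independent of all that precedes them, so $\mathbf{n}_m$ remains conditionally centered and obeys (\ref{noise}). Moreover,
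\begin{align*}
\phi_1\|\mathbf{a}_m\|^2\|\w_m-\w^*\|^2\le\frac{\mu s_m}2\big(\|\De_m\|^2+\|\R_m\|^2\big).
\end{align*}
Therefore, for $m<\iota$,
\begin{align}\label{one}
\E'\|\De_{m+1}\|^2\le{}&\Big(1-\frac{\mu s_m}2\Big)\E'\|\De_m\|^2\nonumber\\
&+2Ls_m\|\R_m\|^2+\phi_0\|\mathbf{a}_m\|^2.
\end{align}

\emph{Step 2: One stage.} Let $\Gamma=\exp(-\frac\mu2\sum_{m<\iota}s_m)\le1$. By (\ref{incr}),
\begin{align*}
\sum_{m<\tau}s_m\ge\eta\Big(\tau-\sum_k\alpha_kA_{k,\tau}\Big).
\end{align*}
Hence $\Gamma\le e^{-5}$ unless $\sum_k\alpha_kA_{k,\tau}>\tau/2$ or $\iota<\tau$. Markov's inequality, (\ref{moma}) and (\ref{tau}) give
\begin{align*}
\E\Gamma\le e^{-5}+\frac{2g}\tau+\frac{\tau\eta^2(1+2V_1)}{\bar s^2}\le e^{-5}+\frac1{100}\le\frac1{32}.
\end{align*}

We have $\w_{\rm out}-\w^*=\De_\iota+\R_\iota$ and $\De_0=\w_{\rm in}-\w^*-\R_0$. Since $s_\iota>\bar s$ when $\iota<\tau$,
\begin{align*}
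\|\R_\iota\|^2\le\|\R_\tau\|^2+\frac1{\bar s}\sum_{m<\tau}s_m\|\R_m\|^2.
\end{align*}
Unrolling (\ref{one}) and using $L\le1/\bar s$, we obtain
\begin{align*}
\E'\|\w_{\rm out}-\w^*\|^2\le{}&4\Gamma\|\w_{\rm in}-\w^*\|^2+4\|\R_0\|^2+2\|\R_\tau\|^2\\
&+\sum_{m<\tau}\Big(\frac6{\bar s}s_m\|\R_m\|^2+2\phi_0\|\mathbf{a}_m\|^2\Big).
\end{align*}
The factor $\Gamma$ is independent of $\w_{\rm in}$. Lemma \ref{lem} and $\eta=20/(\mu\tau)$ now give
\begin{gather}
\E\|\w_{\rm out}-\w^*\|^2\le\tfrac18\E\|\w_{\rm in}-\w^*\|^2+B(\tau),\label{stage}\\
B(\tau)\triangleq C\Big(\frac{\kappa^2\delta^2V_2}{\mu\bar s\,\tau^2}+\frac{\phi_0V_1}{\mu^2\tau}\Big).\nonumber
\end{gather}

\emph{Step 3: All stages.} We use the doubling argument of \cite{hk}. After the stages of length $\tau_0$, the error is at most $E_0+2B(\tau_0)$, where
\begin{align*}
E_0=8^{-\lfloor T/(2\tau_0)\rfloor}\delta^2\le8\delta^2e^{-T/\tau_0}.
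\end{align*}
Since $B(\tau)\le4B(2\tau)$, (\ref{stage}) and induction bound the error after $j$ doubled stages by $E_0+2B(2^j\tau_0)$. If $J\ge0$ doubled stages fit in $T/2$ rounds and $J+1$ do not, then $2^J\tau_0>T/8$. Hence $\mathcal{E}_T\le E_0+2B(T/8)$.

In the digital case, $\mu\bar s=1/\kappa$ and $\phi_0=\phi$, which gives (\ref{ubD}). In the analog case, $\mu\bar s=1/(8\kappa^2)$ and $\phi_0\le3(1-\rho^2)L^2\delta^2$. Also $q_k=N\alpha_k/e$, so $V_1=e/N$ and $V_2=e^2K/N^2$. This gives (\ref{ubA}). \hfill$\square$

\end{document}
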